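# How Fast Can Audits Learn? Exact Regret Exponents for Arbitrary Reputation Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blocki, Christin, Datta and Sinha showed that a budget-constrained auditor learns as fast as a fully informed one, provided that she has a bounded unbiased estimate of the loss of every inspection plan. We remove this proviso and determine the optimal regret, up to logarithmic factors, in the worst case over bounded reputation losses. Suppose that each violation is caught independently with a probability that the auditor chooses in $[0,b]$, where $0<b<1$, and otherwise leaks with a known probability $p\in(0,1)$. Our first result is a mechanism whose regret against a plan that is affordable in $\tau$ of the $T$ rounds is**

$$\tilde O\big(\min\{\tau^{1-\theta/2},\sqrt T\}\big),\qquad \theta=\frac{(1-b)p}{b+(1-b)p}.$$

**Our second result is a matching lower bound when future budgets are unknown. Every exponent strictly between $1/2$ and $1$ is therefore optimal for some $b$ and $p$. Both results extend to a mandatory minimum audit level, and to uniform sampling from large logs in which violations are rare. Our third result concerns an auditor who is not told about leaks. With one violation type, a fixed budget, $b\le p$ and an oblivious adversary, even ordinary minimax regret is $\tilde\Theta(T^\zeta)$ for an explicit $\zeta(b,p)\in(2/3,1)$. The main tool is an interpolation inequality for total variation distance under binomial thinning, with a sharp exponent and no dependence on the size of the support.**

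## I. Introduction

A hospital that lets its staff open patient records freely must look for misuse afterwards, and it can afford to examine only part of its log. Blocki, Christin, Datta and Sinha [1] modeled this task as a repeated game against a worst-case adversary. Budgets and workloads change, so an inspection plan $s$ is available, or *awake*, in only $T_s$ of the $T$ rounds. Their mechanism has regret of order $\sqrt{T\ln N}$ against each of $N$ plans, and they observe that $T$ can be replaced by $T_s$. The second form matters: it protects the hospital even when the right plan is affordable only briefly.

These guarantees assume an estimator that turns the findings of whichever audit was performed into a bounded, unbiased estimate of the loss of every other audit. The example in [1] has a reputation loss that is linear in the number of detected violations. The model allows much more, such as a penalty that applies once the number of known violations reaches a reporting threshold. For such a loss, the auditor must infer from a light audit what a thorough one would have cost. It is not clear that any guarantee in terms of $T_s$ survives. Under bandit feedback, minimax optimal algorithms can suffer regret linear in $T_s$ [3], [4].

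We show that audits lie strictly between full information and bandits, and we find the exact exponent.

### A. Overview of Results

*Regret exponent:* Suppose that a plan catches each violation with a probability between $b_0$ and $b_1<1$, and that a missed violation leaks with known probability $p$. Let $q_0$ and $q_1$ be the probabilities that a violation comes to light, by either route, under the lightest and the most thorough audit. The relevant quantity is the odds ratio

$$\theta=\frac{q_0/(1-q_0)}{q_1/(1-q_1)}\in(0,1).\tag{1}$$

When future budgets are unknown, regret $T_s^{\beta}\,\mathrm{polylog}(NT)$ can be guaranteed for all bounded reputation losses **if and only if $\beta\ge1-\theta/2$** (Corollary 1). This holds for independent detection, and for uniform sampling from large logs with rare violations.

*Audit mechanism:* One mechanism attains this exponent together with regret $\tilde O(\sqrt T)$, with high probability against an adaptive adversary (Theorem 1). We construct its estimators rather than assume them.

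*Lower bound:* For $\sqrt\tau\le Q\le\tau^{1-\theta/2}$, holding regret below about $Q$ against plans that are awake for $\tau$ rounds forces regret about $T/Q$ over the whole horizon (Theorem 2). One violation type and a threshold penalty suffice. The mechanism matches this trade-off.

*Unreported leaks:* The example estimator of [1] uses internal findings only, and in practice a leak may surface too late to be useful. For one type, a fixed budget, coverage at most $p$ and an oblivious adversary, we determine the exponent of ordinary regret when only internal findings are seen (Theorem 3). It exceeds $2/3$ and tends to $1$ as the budget shrinks.

*Technique:* Take two distributions of the number of violations. Suppose that they are $\varepsilon$-close in total variation when each violation is revealed with probability $q_0$. We prove that they are $O(\varepsilon^\theta\ln(e/\varepsilon))$-close when it is revealed with probability $q_1$. The complex-analytic arguments of population recovery [5], [6] control one probability at a time. We need all events at once, for logs of any size.

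Sections II and III give the model, the mechanism and the theorems, and Section IV discusses them. Section V constructs the estimators and Section VI outlines the analysis. Sections VII and VIII cover related and future work. Full proofs are in the appendices.

## II. Model

We use the repeated game of [1]. That paper leaves the law of the audit outcome unspecified, and we study two natural choices.

**Round of play:** There are $T\ge2$ rounds, $K$ types of violation and $N$ defender actions (inspection plans). In round $t$ the defender learns a nonempty set $\mathsf{AWAKE}^t$ of actions that fit the current budget and workload. She does not know future sets. Each awake action $s$ has a known cost $c^t(s)\in[0,1]$ and, for each type $k$, a known *coverage* $x_k^t(s)\in[b_0,b_1]$. Here $0\le b_0<b_1<1$, and $b_0>0$ represents a legally required minimum.

**Adversary:** The adversary secretly chooses violation counts $v_k^t\in\{0,\dots,U\}$. These counts, the awake set, the costs and the coverages may depend on the past, but not on the defender's current random choice. An *oblivious* adversary fixes them all in advance.

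**Violation detection:** At coverage $x$, violations are caught internally in one of two ways.

- *Independent detection.* Each violation is caught independently with probability $x$.
- *Uniform sampling.* The log of the given type has a known size $a$, and a uniformly random set of exactly $xa$ tasks is inspected. For this model we assume $a\ge\ln^3T$ and at most $a/\ln T$ violations.

Each missed violation then leaks independently with a known probability $p\in(0,1)$. The defender sees the numbers $I_k$ and $E_k$ of type-$k$ violations detected internally and externally. Write

$$q(x)=x+(1-x)p,\qquad \omega(q)=\frac{1-q}{q},\qquad q_i=q(b_i).$$

Then (1) reads $\theta=\omega(q_1)/\omega(q_0)$. Under independent detection, $I_k+E_k\sim\mathrm{Bin}(v_k,q(x))$.

**Loss function:** Each type has a known reputation function $r_k(I,E)\in[0,1]$ and a severity $m_k\ge0$, with $\sum_km_k\le1$. As in [1], $r_k$ includes the effect of a round's violations on later rounds. The loss of an action is

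$$\ell^t(s)=c^t(s)+\sum_km_k\,\mathbb E\,r_k(I_k,E_k),$$

where the expectation is over detection at coverage $x_k^t(s)$, given $v_k^t$. Our upper bounds assume nothing more about $r_k$. Our lower bounds use *admissible* games. In these the cost is linear in the coverage, $r$ is nondecreasing in both arguments, and turning an internal detection into an external one strictly increases $r$.

**Regret:** If the defender draws her action $s^t$ from $\pi^t$, then

$$\mathbf{Regret}(s)=\sum_{t:\,s\in\mathsf{AWAKE}^t}\Big(\sum_u\pi_u^t\,\ell^t(u)-\ell^t(s)\Big).$$

The number of terms is $T_s$. Throughout, $C$ and $c$ denote positive constants that depend only on $p,b_0,b_1$. Tildes also hide powers of $\ln(NT/\epsilon)$, where $\epsilon$ is the failure probability.

## III. Audit Mechanism and Property

### A. Audit Mechanism

Algorithm 1, Multi-Scale Audit (MSA), keeps several weighted copies of each action. The *direct* copy learns only from audits that are at least as thorough as the action itself. The *extrapolating* copies learn from every audit, at the price of a bias. The copy with scale $\tau$ accepts a bias of

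$$\delta_\tau=C_0\,\tau^{-\theta/2}\ln(e\tau),$$

where $C_0\ge1$ is the constant of Claim 1. In the hospital example, the direct copy suits a plan that is affordable all year. A copy with a small scale suits a plan that is affordable for a few weeks.

**Algorithm 1** MSA, with parameter $Q\in[1,T]$

- **Initialize:** Set $\gamma=(4+2\ln(1+Q))/Q$. Give each action the following copies $i$, all with weight $w_i=1$:
  - one direct copy, with $\eta_i=1/(2Q)$ and $\kappa_i=\gamma$;
  - for each power of two $\tau\in[1,T]$, one extrapolating copy, with $\eta_i=1/(3\tau\delta_\tau)$ and $\kappa_i=\gamma+4\delta_\tau$.
- **Select Move:**
  1. Divide the weight of each awake copy by $1+\eta_i\kappa_i$.
  2. For awake $s$, let $\pi_s^t$ be proportional to $\sum_{i\text{ copy of }s}\eta_iw_i$.
  3. Play $s^t\sim\pi^t$ and compute the realized loss $Z=c^t(s^t)+\sum_km_kr_k(I_k,E_k)$.
- **Estimate losses:** For each awake copy, compute $\tilde\ell_i$ by (2) or (3) of Section V.
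- **Update Weights:** Multiply the weight of each awake copy by $\exp(\eta_i(Z-\tilde\ell_i))$.

Once the actions are sorted by coverage, a round takes $O(NK\log T)$ samplings, table look-ups and arithmetic operations. Each table is the solution of a linear program with $O(U)$ variables and constraints.

### B. Property

**Theorem 1.** *Consider either detection model. Let $\epsilon\in(0,1)$ and $\Lambda=\ln\big(2N(2+\log_2T)/\epsilon\big)$. Against any adversary, with probability at least $1-\epsilon$, MSA satisfies, for all $s$,*

$$\mathbf{Regret}(s)\le C\ln T\left(\min\big\{T_s^{1-\theta/2}\Lambda^{\theta/2},\;Q\Lambda\big\}+\frac{T_s}{Q}\right).$$

*In particular, if $\Lambda\le T$, the choice $Q=\sqrt{T/\Lambda}$ gives*

$$\mathbf{Regret}(s)\le C\ln T\cdot\min\big\{T_s^{1-\theta/2}\Lambda^{\theta/2},\;\sqrt{T\Lambda}\big\}.$$

The constant does not depend on $K$, $U$ or the reputation functions.

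**Theorem 2.** *Consider either detection model, and let $T$ be sufficiently large. For every integer $\tau\in[1,T]$ and every $Q\in[\sqrt\tau,\tau^{1-\theta/2}]$, there is an admissible one-type game with $N\le T^6$ and*

$$r(I,E)\propto\mathbf 1[I+E\ge n]+E\quad\text{for some }n$$

*in which every mechanism suffers one of the following against some oblivious adversary:*

1. *expected regret $\tilde\Omega(Q)$ against an action with $T_s=\tau$;*
2. *expected regret $\tilde\Omega(T/Q)$ against an action that is always awake.*

**Corollary 1.** *Fix $p,b_0,b_1$ and $\beta\in[0,1]$. Expected regret at most $T_s^\beta\,\mathrm{polylog}(NT)$ against oblivious adversaries is achievable in all games of Section II if and only if $\beta\ge1-\theta/2$.*

*Proof:* For sufficiency, use Theorem 1 with $Q=T$ and $\epsilon=1/T$. If $\beta<1-\theta/2$, use Theorem 2 with $\tau=\lceil T^{(1-\beta)/2}\rceil$ and $Q=\tau^{1-\theta/2}$. Both $Q/\tau^\beta$ and $(T/Q)/T^\beta$ then grow as positive powers of $T$. ∎

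**Remark 1.** *Theorem 2 also shows that the minimum in Theorem 1 is tight. Suppose that a mechanism guarantees regret $R(T_s)$, with $R$ nondecreasing and $R(T)=\tilde O(\sqrt T)$. Alternative 2 is then excluded for $Q\le\sqrt T/\mathrm{polylog}\,T$. Hence $R(\tau)=\tilde\Omega(\min\{\tau^{1-\theta/2},\sqrt T\})$.*

In an *internal-feedback game*, the defender sees $I$ but never $E$. There is one type and detection is independent. All actions are always awake, and their coverages are fixed numbers in $[0,b]$, one of which equals $b$.

**Theorem 3.** *Let $0<b\le p$ and $B=b/(1-b)$. Let $\zeta$ be the root in $(0,1)$ of*

$$2(1-\zeta)(B\zeta+p)=(1-p)B\zeta.$$

*Every internal-feedback game has a mechanism with expected regret at most $CT^\zeta(\ln N+\ln^3T)$ against oblivious adversaries. For all sufficiently large $T$, some admissible internal-feedback game with $N\le T^6$ forces expected regret $\tilde\Omega(T^\zeta)$ on every mechanism.*

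## IV. Discussion

Without a legal minimum, $\theta$ is the share of detected violations that are detected externally when the hospital audits at full capacity. If $p=b_1=0.1$, the optimal exponent is about $0.76$. A mandatory coverage of $b_0=0.05$ lowers it to about $0.64$. A minimum audit level thus improves the rate of learning, because it guarantees information in rounds when inspection appears wasteful.

Theorem 2 is a quantitative form of the whitewashing attack mentioned in [1]. For a long time the adversary makes thorough inspection slightly unprofitable. She then changes her behavior for a short period, in a way that light audits can barely see. The theorem does not contradict [1]. It shows that the estimator assumed there need not exist, and that no other method recovers the $\sqrt{T_s}$ rate.

Theorem 3 measures the value of prompt breach reports. With reports, ordinary regret is $\tilde O(\sqrt T)$. Without them, for $p=0.1$, the exponent is about $0.79$ at $b=0.1$ and about $0.96$ at $b=0.01$.

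The results have three limitations. The rates are worst-case over reputation functions, and particular functions can be easier. The logarithmic factors in the lower bounds are large, so those bounds identify exponents and say little about a five-year horizon. Finally, the lower bounds use a number of actions polynomial in $T$.

## V. Estimating Losses

**Simulating a lighter audit:** An outcome at coverage $x$ can be converted into an outcome at any coverage $y\le x$. Under independent detection, keep each internal detection with probability $y/x$. Under uniform sampling, keep a uniformly random subset of $ya$ inspected tasks. In both cases, declare each discarded detection leaked with probability $p$. The resulting pair $(I^{[y]},E^{[y]})$ has exactly the law of an audit at coverage $y$.

**Direct estimator:** We drop the superscript $t$. Let $P_k(s)=\sum_{u:\,x_k(u)\ge x_k(s)}\pi_u$. The direct copy of $s$ uses

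$$\tilde\ell_i=c(s)+\sum_km_kY_k,\qquad Y_k=\frac{\mathbf 1[x_k(s^t)\ge x_k(s)]\;r_k\big(I_k^{[x_k(s)]},E_k^{[x_k(s)]}\big)}{P_k(s)+1/Q}.\tag{2}$$

**Extrapolating estimator:** For a summable real sequence $\Delta=(\Delta_v)_{v\ge0}$, define its *thinning* by

$$\Delta_j^{(q)}=\sum_v\Delta_v\Pr[\mathrm{Bin}(v,q)=j].$$

In the next two lemmas, $q_0\le q_1$ are arbitrary points of a compact subinterval of $(0,1)$, and $\theta=\omega(q_1)/\omega(q_0)$. The constants depend only on the interval.

**Lemma 1.** *If $\|\Delta\|_1\le1$ and $\|\Delta^{(q_0)}\|_1\le\varepsilon$, where $0<\varepsilon\le1$, then*

$$\|\Delta^{(q_1)}\|_1\le C\varepsilon^\theta\ln(e/\varepsilon).$$

**Lemma 2.** *For every $f:\{0,\dots,U\}\to[-1,1]$ and every real $\tau\ge1$, there is a function $g$ with*

$$\max_{v\le U}\big|\mathbb Eg(\mathrm{Bin}(v,q_0))-\mathbb Ef(\mathrm{Bin}(v,q_1))\big|+\frac{\|g\|_\infty}{\sqrt\tau}\le C\tau^{-\theta/2}\ln(e\tau).$$

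Under independent detection, every audit yields $D_k=I_k^{[b_0]}+E_k^{[b_0]}\sim\mathrm{Bin}(v_k,q_0)$. Moreover, at any coverage $x\le b_1$ we can write $\mathbb Er_k=\mathbb Ef(\mathrm{Bin}(v_k,q_1))$ with $0\le f\le1$. To define $f(j)$, label each of $j$ violations internal with probability $x/q_1$, external with probability $(1-x)p/q_1$, and undetected otherwise. Then take the mean of $r_k$.

Let $g_{k,s,\tau}$ be the function that Lemma 2 gives for this $f$ at $x=x_k(s)$. The copy of $s$ with scale $\tau$ uses

$$\tilde\ell_i=c(s)+\sum_km_k\,g_{k,s,\tau}(D_k).\tag{3}$$

Appendix A modifies $D_k$ and $f$ for uniform sampling.

**Claim 1.** *In both detection models there is a constant $C_0\ge1$ such that, for $\tau\le T$ and whichever action is played, (3) has two properties:*

1. ***Accuracy:*** $|\mathbb E\tilde\ell_i-\ell(s)|\le\delta_\tau$.
2. ***Range:*** $|\tilde\ell_i-c(s)|\le\sqrt\tau\,\delta_\tau$.

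## VI. Proof Outline

The upper bound has two steps. Appendix A proves the results of Section V. The idea is to embed thinning in an analytic family of operators that remain bounded on $\ell_1$ at complex parameters, and then to interpolate. Appendix B shows that each copy obtains its own guarantee, although the copies use different biased estimators.

**Lemma 3.** *With probability at least $1-\epsilon$, every copy $i$ of every action $s$ satisfies*

$$\mathbf{Regret}(s)\le2\kappa_iT_s+2\Lambda/\eta_i.$$

Theorem 1 follows by choosing the best copy.

Both lower bounds use the following distributions of violation counts, constructed in Appendix C.

**Lemma 4.** *Let $q$ range over a compact subinterval of $(0,1)$ that contains $q_*$. For sufficiently large $\lambda$, let $\nu$ be the geometric distribution on $\{0,1,\dots\}$ with mean $\bar v=\lambda^3-1$. There are a real sequence $\Delta$ and an integer $1\le n\le\lambda^2+1$ such that:*

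*(a) $\nu\pm\Delta$ are probability distributions with the same first three moments as $\nu$;*

*(b) $|\Delta_j^{(q)}|\le2e^{-\lambda\omega(q)}\nu_j^{(q)}$ for all $j$;*

*(c) $\psi(q)=\sum_{j\ge n}\Delta_j^{(q)}$ satisfies $\psi(q_*)\ge c\lambda^{-4}e^{-\lambda\omega(q_*)}$;*

*(d) $h(q)=\sum_{j\ge n}\nu_j^{(q)}$ is concave, and its first three derivatives are bounded by $C$.*

*The constants depend only on the interval.*

Take $q_*=q_1$. The perturbation changes the loss of a thorough audit by about $e^{-\lambda\omega(q_1)}$, while it changes the findings of a light audit by at most about $e^{-\lambda\omega(q_0)}$. This shows that the exponent in Lemma 1 is sharp. Appendix D hides the perturbation in a block of rounds with few thorough audits, which proves Theorem 2. Appendix E proves Theorem 3.

## VII. Related Work

### A. Auditing in Computer Security

The game and the notion of regret come from [1]. Later work largely studies rational adversaries. Blocki et al. [7] compute Stackelberg audit strategies. Das, Yu and Zhang [8] and Ebrahimi and Franceschetti [9] learn audit policies against strategic agents using bandit algorithms. We keep the worst-case adversary and ask what the sampled counts reveal about audits that were not performed.

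### B. Regret Minimization

*1) Sleeping Experts:* With full information, regret $\tilde O(\sqrt{T_s})$ is achievable [2], [10]. We borrow from those papers the use of several learning rates, with probabilities proportional to rate times weight.

With bandit feedback, Nguyen and Mehta [4] obtain regret $O(\sqrt{TA\ln N})$ when at most $A$ actions are awake at a time. They also show that minimax optimal algorithms can have regret linear in $T_s$. Their lower bound extends that of Daniely, Gonen and Shalev-Shwartz [3], who hide a change in a poorly explored block. We use the same device. In an audit the change cannot be hidden completely, because leaks are seen under every action. The exponent $1-\theta/2$ measures how well it can be hidden.

*2) Imperfect Information:* When an action reveals the losses of all smaller actions, regret $\tilde O(\sqrt T)$ is known [11], [12]. The $\sqrt T$ branch of Theorem 1 adapts that argument, together with implicit exploration [13], [14]. The new parts are the other branch, its optimality, and Theorem 3.

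A fixed finite partial monitoring game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, up to logarithms and with constants that depend on the game [15]. Our bounds are uniform in the size of the game, which is why other exponents appear. Lattimore [16] constructed games with infinitely many outcomes that realize every exponent in $[1/2,1]$. Foster et al. [17] bound adversarial regret in general games by a variational quantity, which must still be evaluated for each game.

### C. Estimation from Thinned Counts

Moitra and Saks [5], Polyanskiy, Suresh and Wu [6], and De, O'Donnell and Servedio [18] use complex analysis for lossy population recovery. We take from [6] the linear programming duality in Lemma 2, the three-lines argument after a Möbius change of variable, and the type of extremal function used in Lemma 4. That argument bounds a generating function in the supremum norm. Passing from that norm to total variation loses a factor that grows with the support. Teh and Polyanskiy [19] compare total variation across Poisson and Gaussian channels by related methods.

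Lemma 1 avoids the loss by interpolating operators, in the manner of Stein [20]. The required bound on powers of a Möbius map is in the spirit of Thomée's stability theorem [21], and we prove it by the Carlson–Beurling method.

## VIII. Conclusion and Future Work

In the two detection models studied here, one odds ratio determines how quickly an auditor can compete with a plan that is only sometimes affordable. The same interpolation inequality determines the cost of unreported leaks when coverage is at most the leak probability. Open cases include uniform sampling when a constant fraction of the log is in violation, and unreported leaks with several types that share a budget. It would also be useful to find the best rate for each individual reputation function.

## Appendix

Throughout, $L=\ln T$. For a power series, $\|\cdot\|_A$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative.

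### A. Estimating Losses

The map $\mathsf c(z)=(1+z)/(1-z)$ takes the unit disc onto the right half-plane. For $\alpha>0$ and $\operatorname{Re}\beta>0$, define a Möbius self-map $\varphi_{\alpha,\beta}$ of the disc by

$$\mathsf c(\varphi_{\alpha,\beta}(z))=\alpha\,\mathsf c(z)+\beta.$$

Direct calculation gives

$$\mathsf c(1-q+qz)=\mathsf c(z)/q+\omega(q).\tag{4}$$

So if $\Delta$ has generating function $G$, then $\Delta^{(q)}$ has generating function $G(1-q+qz)=G(\varphi_{1/q,\omega(q)}(z))$.

**Claim 2.** *Let $M=1+\alpha+1/\alpha+|\beta|$. For all integers $v\ge0$,*

$$\|(\varphi_{\alpha,\beta})^v\|_A\le CM^{10}(\operatorname{Re}\beta)^{-3/4},$$

*where the power is a pointwise product and $C$ is absolute.*

*Proof:* The case $v=0$ is trivial, so let $v\ge1$. For $|t|\le\pi$, write $\varphi(t)=\varphi_{\alpha,\beta}(e^{it})$. Then

$$\varphi(t)=\frac{\alpha\cos\frac t2-i(\beta-1)\sin\frac t2}{D(t)},\qquad D(t)=\alpha\cos\tfrac t2-i(\beta+1)\sin\tfrac t2.$$

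Clearly $|D|\le M$ and $|D'|\le M/2$. The imaginary part of $D$ gives $|\sin\frac t2|\le|D|$. The real part then gives $\alpha|\cos\frac t2|\le(1+|\beta|)|D|$. Since $|\sin|+|\cos|\ge1$, we obtain $|D|\ge M^{-2}$.

Set $\xi=4\operatorname{Re}\beta/(\pi M)^2\le1$. Then

$$|\varphi(t)|^2=1-\frac{4\operatorname{Re}\beta\,\sin^2\frac t2}{|D|^2}\le e^{-\xi t^2}.$$

Differentiation gives $\varphi'=i\alpha/D^2$. Hence $\varphi'-(i/\alpha)\varphi$ vanishes at $t=0$, and its derivative has modulus at most $M^8+M^4$. It follows that

$$|\varphi'-(i/\alpha)\varphi|\le2M^8|t|.$$

Write $\varphi(t)^v=\sum_ja_je^{ijt}$. Parseval's identity, applied to $\varphi^v$ and to $(\varphi^v)'-i(v/\alpha)\varphi^v$, gives

$$\sum_j|a_j|^2\le C(\xi v)^{-1/2},$$

$$\sum_j(j-v/\alpha)^2|a_j|^2\le CM^{16}v^2\int_{-\pi}^{\pi}t^2e^{-\xi(v-1)t^2}dt\le CM^{16}v^2(\xi v)^{-3/2}.$$

Apply Cauchy–Schwarz with the weights $1+(j-v/\alpha)^2/v$. Their reciprocals sum to at most $C\sqrt v$. Therefore $(\sum_j|a_j|)^2\le CM^{16}\xi^{-3/2}$, which implies the claim. ∎

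*Proof of Lemma 1:* Write $\omega_i=\omega(q_i)$. Let $G$ and $G_0$ be the generating functions of $\Delta$ and $\Delta^{(q_0)}$. Fix a finitely supported sequence with $|f_j|\le1$, and define

$$\Phi(\beta)=(1+\beta)^{-10}\sum_jf_j\,[z^j]\,G(\varphi_{1/q_1,\beta}(z)),$$

where $[z^j]$ extracts a Taylor coefficient. This function is holomorphic for $\operatorname{Re}\beta>0$. Since $\|G\circ\varphi\|_A\le\|G\|_A\sup_v\|\varphi^v\|_A$, Claim 2 gives

$$|\Phi(\beta)|\le C(\operatorname{Re}\beta)^{-3/4}.$$

For $\operatorname{Re}\beta>\omega_0$, composing the affine maps of the half-plane gives

$$G\circ\varphi_{1/q_1,\beta}=G_0\circ\varphi_{q_0/q_1,\;q_0(\beta-\omega_0)}.$$

In that region Claim 2 therefore also gives

$$|\Phi(\beta)|\le C\varepsilon(\operatorname{Re}\beta-\omega_0)^{-3/4}.$$

Let $y=\omega_1/(2\ln(e/\varepsilon))$. The function $\Phi$ is bounded on the strip $y\le\operatorname{Re}\beta\le\omega_0+y$, which contains $\omega_1$. Hadamard's three-lines theorem yields

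$$|\Phi(\omega_1)|\le Cy^{-3/4}\varepsilon^{(\omega_1-y)/\omega_0}\le C\varepsilon^\theta\ln(e/\varepsilon),$$

because $\varepsilon^{-y/\omega_0}\le e$. By (4), $\Phi(\omega_1)=(1+\omega_1)^{-10}\sum_jf_j\Delta_j^{(q_1)}$. Take the supremum over $f$. ∎

*Proof of Lemma 2:* Let $F(v)=\mathbb Ef(\mathrm{Bin}(v,q_1))$. Write both maxima on the left side of the lemma as maxima over $\ell_1$ balls. By linear programming duality [6, equations (16)–(20)], the minimum of the left side over $g$ equals

$$\max\big\{\langle\Delta,F\rangle:\ \Delta\in\mathbb R^{U+1},\ \|\Delta\|_1\le1,\ \|\Delta^{(q_0)}\|_1\le\tau^{-1/2}\big\}.$$

Now $\langle\Delta,F\rangle=\langle\Delta^{(q_1)},f\rangle\le\|\Delta^{(q_1)}\|_1$. Apply Lemma 1 with $\varepsilon=\tau^{-1/2}$. ∎

*Proof of Claim 1:* For independent detection, the claim follows from Lemma 2 and $\sum_km_k\le1$.

For uniform sampling, fix a type with log size $a$. We may assume that $T$ is large, since otherwise $g=0$ works for large $C_0$. We reduce both the target and the observation to binomial counts.

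*The target.* Put $q'=q_1+2\pi^2/(p(1-b_1)L)$. We show that at any coverage $x\le b_1$,

$$\mathbb Er(I,E)=\mathbb Ef(\mathrm{Bin}(v,q'))\quad\text{for all permitted }v,\quad\text{with }|f|\le C.$$

At $x=0$ the two detection models coincide, so let $x>0$. Uniform sampling is independent inspection conditioned on exactly $xa$ inspections. By Stirling's formula, this event has probability $P_0\ge c/\sqrt{ax(1-x)}$. With $\chi=1-x+xe^{it}$, Fourier inversion gives

$$\mathbb E[y^Iz^E]=\frac1{2\pi P_0}\int_{-\pi}^\pi e^{-ixat}\chi^{a-v}\big(xe^{it}y+(1-x)pz+1-q(x)\big)^vdt.$$

Let $d=q'-q(x)$ and $w=(1-q')(1-\chi)$. The last bracket equals $(1-q')\chi+q'\Pi_t$, where

$$\Pi_t=\big(xe^{it}y+(1-x)pz+d+w\big)/q'.$$

Expanding the $v$-th power shows that $\mathbb E[y^Iz^E]=\mathbb E\,\mathcal K_J$, where $J\sim\mathrm{Bin}(v,q')$ and

$$\mathcal K_j=\frac1{2\pi P_0}\int_{-\pi}^\pi e^{-ixat}\chi^{a-j}\,\Pi_t^j\,dt.$$

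The polynomial $\mathcal K_j$ does not depend on $v$. We have

$$|d+w|\le d+\operatorname{Re}w+\frac{|w|^2}{2d}\le d+\frac{xt^2}{d},$$

so $\|\Pi_t\|_A\le\exp(xt^2/(dp))$. Also $|\chi|^2\le\exp(-4x(1-x)t^2/\pi^2)$. For $j\le a/L\le a/2$, the choice of $q'$ gives

$$|\chi|^{a-j}\|\Pi_t\|_A^j\le\exp\big(-ax(1-x)t^2/(2\pi^2)\big).$$

Integrating, $\|\mathcal K_j\|_A\le C$. Take $f(j)=\operatorname{Re}\sum_{I,E}r(I,E)\,[y^Iz^E]\mathcal K_j$.

*The observation.* Put $b'=\max\{0,b_0-1/L\}$ and draw $S\sim\mathrm{Bin}(a,b')$. If $S\le b_0a$, simulate a uniform audit of $S$ tasks and let $D_k$ be its total number of detections. Otherwise set $D_k=0$. By Hoeffding's inequality, the second case has probability at most $e^{-2a/L^2}\le T^{-2}$. A uniform subset of binomial size contains each task independently. So $D_k$ is within total variation $T^{-2}$ of $\mathrm{Bin}(v,q(b'))$.

Now apply Lemma 2 to the pair $q(b')\le q'$, after rescaling $f$ by a constant. The exponent of this pair is at least $\theta-C/L$, which costs a constant factor for $\tau\le T$. The simulation adds a bias of at most $2T^{-2}\|g\|_\infty$, which is absorbed into $C_0$. ∎

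### B. Regret Bounds

*Proof of Lemma 3:* Fix a round, and condition on the past and on the adversary's choices. For an awake copy $i$ of $s$, set

$$d_i=\sum_u\pi_u\ell(u)-\ell(s),\qquad \tilde d_i=Z-\tilde\ell_i.$$

Note that $Z\in[0,2]$ and $\mathbb EZ=\sum_u\pi_u\ell(u)$. We use $e^z\le1+z+z^2$ for $z\le1$.

*Extrapolating copies.* Claim 1 and $\sqrt\tau\delta_\tau\ge1$ give $|\tilde d_i|\le3\sqrt\tau\delta_\tau$. Thus $(\eta_i\tilde d_i)^2\le1/\tau=3\eta_i\delta_\tau$. By accuracy,

$$\mathbb Ee^{\pm\eta_i\tilde d_i}\le1\pm\eta_id_i+4\eta_i\delta_\tau.\tag{5}$$

*Direct copies.* Let $f_k\in[0,1]$ be the mean of $r_k$ under $s$. Put

$$Y=\sum_km_kY_k,\qquad \bar Y=\sum_km_kf_k,\qquad V(s)=\sum_k\frac{m_k}{1+QP_k(s)}.$$

From (2), $\mathbb EY\ge\bar Y-V(s)$ and $\mathbb EY^2\le\sum_km_k\mathbb EY_k^2\le QV(s)$. Also $\eta_i\tilde d_i\le1$ and $\tilde d_i^{\,2}\le8+2Y^2$. Hence

$$\mathbb Ee^{\eta_i\tilde d_i}\le1+\eta_i\big(d_i+2V(s)+4/Q\big).\tag{6}$$

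For the opposite tail, convexity and the inequality $e^{1/(1+z)}-1\le1/z$ for $z>0$ give

$$\mathbb Ee^{Y_k/Q}\le1+P_k(s)f_k\big(e^{1/(1+QP_k(s))}-1\big)\le e^{f_k/Q}.$$

Hölder's inequality then gives $\mathbb Ee^{2\eta_i(Y-\bar Y)}\le1$. Hoeffding's lemma gives $\mathbb Ee^{2\eta_i(\mathbb EZ-Z)}\le e^{2\eta_i^2}$. Since $d_i-\tilde d_i=(\mathbb EZ-Z)+(Y-\bar Y)$ and $\eta_i\le\kappa_i$, Cauchy–Schwarz yields

$$\mathbb Ee^{\eta_i(d_i-\tilde d_i-\kappa_i)}\le1.\tag{7}$$

By (5), inequality (7) also holds for extrapolating copies.

*Total weight.* Let $w_i$ be the awake weights after step 1, and let $W=\sum_i\eta_iw_i$. The definition of $\pi$ gives $\sum_i\eta_iw_id_i=0$. For each type, list the actions in decreasing order of coverage. Then $P_k(s)$ is at least the cumulative probability up to and including $s$, so

$$\sum_s\pi_sV(s)\le\int_0^1\frac{dz}{1+Qz}=\frac{\ln(1+Q)}Q.$$

The sum of $\eta_iw_i(2V(s)+4/Q)$ over direct copies is therefore at most $W\gamma$. Adding (5) and (6) over the awake copies, with weights $w_i$, gives

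$$\mathbb E\sum_iw_ie^{\eta_i\tilde d_i}\le\sum_iw_i(1+\eta_i\kappa_i).$$

The right side is the awake weight before step 1. So the total weight is a supermartingale.

There are $N'\le N(2+\log_2T)$ copies. By Markov's inequality, with probability at least $1-\epsilon/2$ every final weight is at most $2N'/\epsilon\le e^\Lambda$. On this event every copy satisfies

$$\eta_i\sum_t(\tilde d_i^{\,t}-\kappa_i)\le\Lambda,$$

where the sum is over its awake rounds. By (7), Markov's inequality and a union bound, with probability at least $1-\epsilon/2$ every copy satisfies

$$\eta_i\sum_t(d_i^t-\tilde d_i^{\,t}-\kappa_i)\le\Lambda.$$

Add the two inequalities and divide by $\eta_i$. ∎

*Proof of Theorem 1:* The direct copy gives $\mathbf{Regret}(s)\le2\gamma T_s+4Q\Lambda$. If $T_s\ge\Lambda$, choose the power of two $\tau\in(T_s/(2\Lambda),\,T_s/\Lambda]$. The copy with this scale gives

$$\mathbf{Regret}(s)\le2\gamma T_s+14T_s\delta_\tau\le2\gamma T_s+CL\,T_s^{1-\theta/2}\Lambda^{\theta/2}.$$

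If $T_s<\Lambda$, the trivial bound $2T_s$ implies the same conclusion. Since $\gamma\le CL/Q$, the first statement follows. For $Q=\sqrt{T/\Lambda}$, the term $T_s/Q$ is at most each entry of the minimum, which gives the second. ∎

### C. Indistinguishable Distributions

*Proof of Lemma 4:* Let $\rho=1-\lambda^{-3}$, so that $\nu_v=(1-\rho)\rho^v$. Define

$$G(u)=\Big(\frac{\rho-u}2\Big)^4e^{-\lambda\mathsf c(u)}=\sum_vg_vu^v,\qquad \Delta_v=\nu_vg_v.$$

(a) The coefficients $g_v$ are real, and $|G|\le1$ on the disc, so $|g_v|\le1$. The generating function of $\Delta$ is $(1-\rho)G(\rho u)$. It is holomorphic for $|u|<1/\rho$ and has a zero of order four at $u=1$. This proves (a).

(b) Put $\hat q=1-\rho(1-q)$ and $\sigma=\rho q/\hat q=q\bar v/(1+q\bar v)$. Write

$$G_q(w)=G(1-\hat q+\hat qw)=\sum_je_jw^j.$$

Substituting $1-q+qz$ into the generating functions of $\nu$ and $\Delta$ gives

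$$\nu_j^{(q)}=\frac{1-\rho}{\hat q}\,\sigma^j,\qquad \Delta_j^{(q)}=(1-\rho)\,\sigma^je_j.$$

By (4), $|G_q|\le e^{-\lambda\omega(\hat q)}$ on the disc. Since $0\le\omega(q)-\omega(\hat q)\le C\lambda^{-3}$, we get $|e_j|\le2e^{-\lambda\omega(q)}$. This proves (b).

(c) Take $q=q_*$ and $w=-(1-1/\lambda)$. Then $0<\mathsf c(w)\le1/\lambda$, and $\rho-(1-\hat q+\hat qw)\ge\rho q$. By (4),

$$G_q(w)\ge c\,e^{-\lambda\omega(q)}.$$

The terms of $\sum_je_jw^j$ with $j>\lambda^2$ contribute at most $2\lambda e^{-\lambda}e^{-\lambda\omega(q)}$. Since $\sum_j|w|^j=\lambda$, some $j\le\lambda^2$ has $|e_j|\ge c\lambda^{-1}e^{-\lambda\omega(q)}$. For this $j$ we have $\sigma^j\ge1-C/\lambda\ge1/2$, so

$$|\Delta_j^{(q)}|\ge c\lambda^{-4}e^{-\lambda\omega(q)}.$$

One of the tail sums starting at $j$ and at $j+1$ has at least half this absolute value. Let $n$ be its starting point. Then $n\ge1$, because the full sum is zero. Replacing $\Delta$ by $-\Delta$ if necessary proves (c).

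(d) We have $h(q)=(y/(1+y))^n$ with $y=q\bar v$. Its second derivative has the sign of $n-1-2y$, which is negative for large $\lambda$. The same formula defines a holomorphic function of modulus at most $1$ for $\operatorname{Re}q>0$. Cauchy's estimates bound its derivatives. ∎

Part (b) has two consequences. First, $|\psi(q)|\le2e^{-\lambda\omega(q)}$. Second, bounding relative entropy by $\chi^2$ divergence gives

$$\mathrm{KL}\big(\nu^{(q)}\,\big\|\,(\nu\pm\Delta)^{(q)}\big)\le8e^{-2\lambda\omega(q)}.\tag{8}$$

**Reduction to an ideal game.** We prove both lower bounds in an ideal game. There detection is independent, counts are unbounded and drawn independently from $\nu$ or $\nu\pm\Delta$, and the comparator may have any coverage. In both proofs $\lambda\le CL$, and the costs and $|r(I,E)|/(1+I+E)^3$ are bounded by powers of $L$. Put $a=T^5$. Each of the following changes alters expected regret by $o(1/T)$.

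1. Replace every count above $U=\lceil L^5\rceil$ by zero. The probability that any count changes is at most $2T\rho^U\le e^{-cL^2}$. Regret has second moment at most $T^2\,\mathrm{polylog}\,T$, so Cauchy–Schwarz applies.
2. Replace independent detection by uniform sampling from a log of size $a$. Drawing $v\le U$ positions with and without replacement differs by at most $U^2/a$ in total variation per round. This step is needed only for that detection model.
3. Move the comparator's coverage by at most $(T+1)/a$. By coupling the detections, the loss is Lipschitz in the coverage with a polylogarithmic constant.

To run a mechanism in the ideal game, let it switch to the cheapest action if it sees an outcome that is impossible in the real game. Dividing costs and reputation by a power of $L$ puts them in $[0,1]$. Finally, averaging over the random counts yields one fixed sequence with at least the same expected regret. It therefore suffices to prove the lower bounds in the ideal game.

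### D. Lower Bound for Awake-Time Regret

*Proof of Theorem 2:* Write $\omega_i=\omega(q_i)$. Define $\lambda$ and $\varepsilon$ by

$$\varepsilon=e^{-\lambda\omega_1}=L^{-5}Q/\tau.$$

Then $c\ln L\le\lambda\le CL$. Since $Q\le\tau^{1-\theta/2}$,

$$e^{-\lambda\omega_0}=\varepsilon^{1/\theta}\le L^{-5}\tau^{-1/2}.\tag{9}$$

Apply Lemma 4 with $q_*=q_1$. Put $\mu=\nu-\Delta$ and $\delta=\psi(q_1)/3$, so that $c\lambda^{-4}\varepsilon\le\delta\le\varepsilon$.

*Losses.* Take $r(I,E)=\mathbf 1[I+E\ge n]+E$ and cost $Ax$. The mean losses of coverage $x$ under the two distributions are

$$\ell_\nu(x)=Ax+h(q(x))+p\bar v(1-x),\qquad \ell_\mu(x)=\ell_\nu(x)-\psi(q(x)).$$

Choose $A$ so that $\ell_\nu(b_1)-\ell_\nu(b_0)=\delta$. Then $A=p\bar v+O(1)>0$, so the game is admissible. Concavity of $h$ gives

$$\ell_\nu(x)-\ell_\nu(b_0)\ge\delta(x-b_0)\ge0.\tag{10}$$

Call $x$ *light* if $x\le b_0+1/\lambda$, and *heavy* otherwise. For light $x$ we have $e^{-\lambda\omega(q(x))}\le Ce^{-\lambda\omega_0}\le\delta/2$, because $\omega_0>\omega_1$ and $\lambda$ is large. Therefore

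$$\ell_\mu(x)-\ell_\mu(b_1)\ge2\delta-2e^{-\lambda\omega(q(x))}\ge\begin{cases}\delta&\text{if }x\text{ is light},\\-2\varepsilon&\text{if }x\text{ is heavy}.\end{cases}\tag{11}$$

*Budgets.* The actions are the integers $s$ from $s_0=\lceil b_0a\rceil$ to $s_1=\lfloor b_1a\rfloor$, with coverage $s/a$. Form $J=\lfloor T/\tau\rfloor$ consecutive blocks of $\tau$ rounds.

In the *base scenario*, all counts are drawn from $\nu$. The budget in block $j$ permits exactly the actions $s\le s_1-J+j$. Any leftover rounds permit only $s_0$.

*Scenario $j$* has the same budgets through block $j$ and permits only $s_0$ afterwards. Its counts are drawn from $\mu$ in block $j$ and from $\nu$ elsewhere. In this scenario the action $s_1-J+j$ is awake for exactly $\tau$ rounds, and its coverage is within $(T+1)/a$ of $b_1$.

Let $H_j$ be the number of heavy audits in block $j$. Put $H_*=L^{-5}\tau^2/Q^2\le L^{-5}\tau$.

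*Case 1: $\mathbb EH_j\ge H_*$ for every $j$ in the base scenario.* By (10), the expected regret against coverage $b_0$ is at least

$$JH_*\delta/\lambda\ge cL^{-15}\,T/Q.$$

The action $s_0$ is always awake, so this is alternative 2.

*Case 2: $\mathbb EH_j<H_*$ for some $j$.* Given $I+E$, the law of $(I,E)$ does not depend on the number of violations. So (8) bounds the divergence of a round's whole outcome. Consider the play up to the end of block $j$. By the chain rule and (9), the divergence of its law in the base scenario from its law in scenario $j$ is at most

$$C\tau e^{-2\lambda\omega_0}+8\varepsilon^2H_*\le CL^{-10}.$$

By Pinsker's inequality, $\mathbb EH_j\le H_*+CL^{-5}\tau\le CL^{-5}\tau$ in scenario $j$. By (11), the expected regret in block $j$ against coverage $b_1$ is at least

$$\delta\tau-3\varepsilon\cdot CL^{-5}\tau\ge\delta\tau/2\ge cL^{-9}Q,$$

where we used $\varepsilon\le CL^4\delta$. This is alternative 1. ∎

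### E. Unreported Leaks

*Proof of Theorem 3:* The difference of the two sides of the equation for $\zeta$ is a concave quadratic, positive at $0$ and negative at $1$. So the root is unique. Let $x_*\in(0,b)$ have odds $x_*/(1-x_*)=B\zeta$, and put $q_*=q(x_*)$. Then $\omega(q_*)=(1-p)/(B\zeta+p)$, and the equation gives

$$\frac{\omega(b)}{\omega(x_*)}=\zeta,\qquad \frac{\omega(q_*)}{\omega(x_*)}=2(1-\zeta),\qquad \frac{\omega(q_*)}{\omega(b)}=\frac{2(1-\zeta)}\zeta.\tag{12}$$

Since $q_*>p\ge b$, the last ratio is below $1$. Hence $\zeta>2/3$.

*Upper bound.* We may assume that $T$ is large. Put $\gamma=T^{\zeta-1}$ and $\delta=CL\gamma$. For an action $s$ with coverage $x$, choose a source coverage $y_s$ and a function $g_s$ as follows.

- If $x\ge x_*$, set $y_s=x$. Apply Lemma 2 to the pair $x\le q(x)$ with $\tau=T$. Its exponent $(1-p)x/q(x)$ increases with $x$, so it is at least $2(1-\zeta)$. This gives $\|g_s\|_\infty\le\sqrt T\delta$.
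- If $x<x_*$, set $y_s=b$. Apply Lemma 2 to the pair $b\le q_*$ with $\tau=\gamma T=T^\zeta$. By (12), this gives $\|g_s\|_\infty\le\sqrt{\gamma T}\,\delta$.

In both cases $g_s(\mathrm{Bin}(v,y_s))$ estimates the reputation loss of $s$ with bias at most $\delta$.

Run exponential weights with rate $\eta=T^{-\zeta}$, and let $w$ be its current distribution. With probability $\gamma$ play coverage $b$, and otherwise draw from $w$. Let $P(y)\ge\gamma$ be the probability that the played coverage $x^t$ is at least $y$. Use the estimate

$$\tilde\ell(s)=c(s)+\mathbf 1[x^t\ge y_s]\,g_s(I^{[y_s]})/P(y_s).$$

Since $\zeta>1/2$, we have $\eta|\tilde\ell(s)|\le T^{-\zeta}(1+CL\sqrt T)\le1$. Ordering the actions by coverage, as in Appendix B, gives

$$\sum_sw_s\,\mathbb E\tilde\ell(s)^2\le2+2T\delta^2\Big(1+\int_0^1\frac{dz}{\gamma+(1-\gamma)z}\Big)\le CLT\delta^2.$$

When $\eta|\tilde\ell|\le1$, exponential weights has estimated regret at most $\ln N/\eta+\eta\sum_t\sum_sw_s^t\tilde\ell^t(s)^2$, by the standard potential argument [22]. Bias and forced inspection add at most $2\delta T+2\gamma T$ in expectation. The total is at most $CT^\zeta(\ln N+L^3)$.

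*Lower bound.* Use the coverages $bs/a$ for $s=0,\dots,a$. Define $\lambda$ by $e^{-\lambda\omega(x_*)}=1/(L\sqrt T)$. By (12),

$$e^{-\lambda\omega(q_*)}\ge T^{\zeta-1}/L,\qquad e^{-2\lambda\omega(b)}\le T^{-\zeta}/L.\tag{13}$$

Apply Lemma 4 at $q_*$, on the interval $[x_*,q(b)]$.

We design a loss under which the coverages $0$ and $x_*$ tie and all others are worse. Let $F(x)=h(q(x))$. Let $F_2$ be the polynomial of degree at most two that agrees with $F$ at $0$, and to first order at $x_*$. By Lemma 4(d) and the Hermite remainder formula,

$$|F(x)-F_2(x)|\le C_1\,x(x-x_*)^2\quad\text{on }[0,b].$$

Define coefficients $a_j=O(1)$ by

$$\sum_{j=1}^3a_jx^j=F_2(0)-F_2(x)+(C_1+1)\,x(x-x_*)^2.$$

With $A=U^3$, take cost $A\bar vx$ and

$$r(I,E)=\mathbf 1[I+E\ge n]+\sum_{j=1}^3a_j\bar v^{-j}\binom Ij+A\Big(I+\frac{2E}p\Big).$$

For counts up to $U$, the increments of the middle sum are $O(U^2)$, so the game is admissible. Under $\nu$ and $\nu\pm\Delta$ we have $\mathbb E\binom Ij=(x\bar v)^j$ for $j\le3$. The cost and the mean of the last term sum to the constant $2A\bar v$. The mean losses under $\nu$ and $\nu\pm\Delta$ therefore satisfy

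$$\ell_\nu(x)-\ell_\nu(0)\ge x(x-x_*)^2,\qquad \ell_\nu(x_*)=\ell_\nu(0),\qquad \ell_\pm(x)=\ell_\nu(x)\pm\psi(q(x)).$$

Now call $x$ heavy if $x>x_*+1/\lambda$. If the mechanism makes at least $T^\zeta$ heavy audits in expectation under $\nu$, its expected regret is at least $x_*T^\zeta/\lambda^2$, and we are done.

Suppose that it makes fewer. The signal of a non-heavy audit is a thinning of the signal at coverage $x_*+1/\lambda$. By (8), (13) and the chain rule, the divergence of the whole play under $\nu$ from the play under either of $\nu\pm\Delta$ is at most

$$CTe^{-2\lambda\omega(x_*)}+8T^\zeta e^{-2\lambda\omega(b)}\le C/L.$$

Let $R_\pm=\sum_t\big(\ell_\pm(x^t)-\min_x\ell_\pm(x)\big)\ge0$. For every $x$ we have $\ell_+(x)+\ell_-(x)\ge2\ell_\nu(0)$. Bound one of the two minima by the loss at $0$ and the other by the loss at $x_*$, in the better order. This gives, on every path,

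$$R_++R_-\ge T\,|\psi(q_*)-\psi(p)|\ge cL^{-5}T^\zeta.$$

The last step uses Lemma 4(c), (13), and $|\psi(p)|\le2e^{-\lambda\omega(p)}$ with $\omega(p)>\omega(q_*)$.

For one of the two signs, $R_\pm$ is at least half this bound with probability at least $1/2$ under $\nu$. By Pinsker's inequality, the same event has probability at least $1/4$ under $\nu\pm\Delta$ when $T$ is large. The expected regret under that distribution is $\mathbb ER_\pm\ge cL^{-5}T^\zeta$. ∎
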